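# What Is a Class-Conditional Query Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class-conditional query shows an expert a set of examples and asks for one that has a given label. We ask how many label requests such a query is worth on a given learning problem. For two classes and noise bound $\alpha$, the answer is $1/\alpha$, up to a factor $1+O(\alpha)$, for every hypothesis class and every marginal distribution. The result holds up to an additive term nearly linear in an online mistake bound, and we show that this term is necessary. The upper bound converts an arbitrary sequential active learner into one that uses class-conditional queries. When at most $m$ examples can be shown at once, the answer becomes $1/(\alpha+1/m)$. For $k$ classes, the answer varies between problems by a factor of order $k$.

## 1 Introduction

An expert can often find a house among a hundred thumbnail images much faster than she can label them all. Balcan and Hanneke (2012) modeled this interaction by *class-conditional queries*: the learner names a label and a set of examples, and the oracle returns a member of the set with that label or reports that there is none.

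Under bounded noise with parameter $\alpha$, they proved that these queries reduce the cost of active learning by at most a factor of order $k/\alpha$, where $k$ is the number of classes. That proof is a reduction, so it applies to every problem. Their upper bounds instead come from two particular batch algorithms, analyzed through the disagreement coefficient and the splitting index. The splitting bounds, which are the ones matched by a lower bound, leave a gap of $k^2d^3/(1-2\alpha)^2$ times five logarithmic factors, where $d$ is the Natarajan dimension. They concluded informally that the saving is a factor of $\alpha$.

Later work has sharpened the theory of label requests. Hanneke and Yang (2015) nearly determined the label complexity under bounded noise, and Hanneke (2025) found the optimal leading term in the agnostic case. Both take the worst case over marginals. For a fixed marginal, the guarantees of general-purpose methods lose a factor of order the logarithm of the class size (Dasgupta, 2004; Price and Zhou, 2023), as do those of methods with few rounds (Ghuge et al., 2021). Related queries have also been studied (Beygelzimer et al., 2016; Kontonis et al., 2024). We know of no result that determines the value of a class-conditional query on each problem, even within a constant factor.

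In this work we compare the two optimal query complexities directly. The difficulty is that a class-conditional query helps only when many examples are shown together. An optimal active learner may be fully sequential, and may change its plans after every noisy label.

**Our Results.** By the *exchange rate* we mean the number of class-conditional queries needed per label request, ignoring additive terms and an arbitrarily small change in confidence. Let $\lambda=(1-\alpha)/(1-2\alpha)$.

1. For two classes and random classification noise, the rate lies between $\alpha$ and $\min\{1,\lambda\alpha\}$, for every class and marginal (Theorem 2). These bounds have ratio $1+O(\alpha)$, and the ratio never exceeds $2.62$. The additive term is nearly linear in $M$, the smaller of the Littlestone dimension and $O(d\log u)$, where $u$ is the size of the active learner's pool.
2. The bounds $\alpha$ and $\lambda\alpha$ also hold for bounded noise, with the accuracy rescaled by $1-2\alpha$ (Theorem 8).
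3. The additive term is necessary, and it cannot be replaced by $d\,\mathrm{polylog}(1/\epsilon)$. For a class of VC dimension at most 2 and arbitrarily small $\alpha>0$, class-conditional queries save only a constant factor (Theorem 9).
4. For $k$ classes and random classification noise, the rate lies between $\alpha/(k-1)$ and $\lambda\alpha$. For $\alpha\le1/4$, both ends are attained up to universal constants, in both noise models (Theorem 10).
5. For two classes, random classification noise and finite Littlestone dimension, queries of size at most $m$ have rate $(1\pm O(\alpha))(\alpha+1/m)$ (Theorem 11).

Our method generates the active learner's noise in advance. It runs the learner ahead on predicted labels corrupted by this artificial noise, and uses real labels only to test the predictions. The test is weak: it lets a wrong prediction through exactly as often as noise would have concealed it. So it reads only $1+O(\alpha)$ labels on average, yet the learner sees the correct distribution.

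Several ingredients are borrowed. Drafting and then correcting is the coupling behind speculative sampling (Leviathan et al., 2023; Chen et al., 2023). The test is Wald's (1945) sequential test, and random walks play related roles in noisy query complexity (Feige et al., 1994; Ben-David and Blais, 2020). Repeated measurements of an example are obtained as in Kääriäinen (2006) and Hanneke and Yang (2015). Labeling a batch by extracting the mistakes of a classifier is due to Balcan and Hanneke (2012).

## 2 Formal Setting

Let $\mathcal Y=\{1,\dots,k\}$ with $2\le k<\infty$. Let $\mathbb C$ be a class of functions $\mathcal X\to\mathcal Y$ of finite Natarajan dimension $d$, with the usual measurability assumptions. Pairs $(x_1,y_1),(x_2,y_2),\dots$ are drawn i.i.d., and the learner sees all the $x_i$ at no cost.

A *label request* reveals one $y_i$. A *class-conditional query* (CCQ) consists of a label $\ell$ and a finite set $S$ of examples. The oracle returns a *witness*, meaning a member of $S$ with label $\ell$, or "none" if there is no such member. The choice of witness is arbitrary. It may depend on the distribution, the labeled sequence, the past queries and private randomness.

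Fix $\alpha\in(0,1/2)$ and write
$$\gamma=1-2\alpha,\qquad \lambda=\frac{1-\alpha}{\gamma},\qquad a=\frac{\alpha}{k-1},\qquad \rho_0=\frac a{1-\alpha}.$$
Let $\mathcal N_y$ be the distribution with mass $1-\alpha$ on $y$ and mass $a$ on every other label.

Fix also any family of marginals on $\mathcal X$, for instance a single marginal. We consider two families of distributions with these marginals.

- In *random classification noise*, $\mathrm{RCN}$, the label of $x$ has law $\mathcal N_{h^*(x)}$ for some $h^*\in\mathbb C$.
- In *bounded noise*, $\mathrm{BN}$, we require only that $\mathbb P(Y\ne h^*(X)\mid X)\le\alpha$ for some $h^*\in\mathbb C$.

**Definition 1.** For a family $\mathbb D$, let $\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,\delta,\mathbb D)$ be the least $q$ for which some learner has the following guarantee. For every distribution in $\mathbb D$ and every oracle, with probability at least $1-\delta$, it makes at most $q$ CCQs and returns $\hat h$ with $\mathrm{err}(\hat h)\le\mathrm{err}(h^*)+\epsilon$. Define $\mathrm{QC}^u_{\mathrm{AL}}$ in the same way for learners that make label requests within the *pool* $x_1,\dots,x_u$, and put $\mathrm{QC}_{\mathrm{AL}}=\mathrm{QC}^\infty_{\mathrm{AL}}$.

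An *online learner with mistake bound $M$* maintains a classifier $f$ on the pool. It is updated by being given a pair $(x,h^*(x))$ with $f(x)\ne h^*(x)$, and at most $M$ such updates are possible. Its behavior on other inputs is immaterial.

The class $\mathbb C$ has at most $u^dk^{2d}$ labelings of the pool (Natarajan, 1989), so the halving algorithm has mistake bound $d\log_2(k^2u)$. The Littlestone dimension $\mathrm{Ldim}(\mathbb C)$ is also an achievable mistake bound (Littlestone, 1988; Daniely et al., 2011). We set
$$M(u)=\max\bigl\{1,\ \min\{\mathrm{Ldim}(\mathbb C),\ \lceil d\log_2(k^2u)\rceil\}\bigr\}.$$

Throughout, $\xi,\zeta\in(0,1/2]$ are arbitrary slack parameters, $L=\ln(1/\zeta)$, and the constants in $O(\cdot)$ are universal.

## 3 Random Classification Noise

We begin with the model in which the noise distribution is known exactly.

**Theorem 2.** *For every class and every family of marginals,*
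$$\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,\delta,\mathrm{RCN})\ \ge\ (1-\xi)\,\frac{\alpha}{k-1}\,\mathrm{QC}_{\mathrm{AL}}(\epsilon,\delta+\zeta,\mathrm{RCN})-\frac L\xi .$$
*Conversely, let $u\le\infty$, and suppose that $q=\mathrm{QC}^u_{\mathrm{AL}}(\epsilon,\delta,\mathrm{RCN})\ge1$ and $M=M(u)$ are finite. With $K=\lceil 8\gamma^{-2}\ln(kMq/\zeta)\rceil$,*
$$\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,\delta+\zeta,\mathrm{RCN})\ \le\ (1+\xi)\,\lambda\alpha\, q+O\!\left(\frac{kMK^2}{\xi}\right).$$

The coefficient of $q$ involves no dimension, no logarithm and no factor of $k$. For classes of finite Littlestone dimension we may take $u=\infty$. For other classes, a pool of size $\mathrm{poly}(d/\epsilon)$ gives $M=O(d\log(kd/\epsilon))$.

When $k=2$, a label request is a CCQ on one example, so the rate is also at most $1$. The ratio of the upper and lower rates is then $\min\{1/\alpha,\lambda\}\le(3+\sqrt5)/2<2.62$.

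### 3.1 Proof of the Lower Bound

This is the reduction of Balcan and Hanneke (2012), with its factor $1/2$ improved to $1-\xi$.

Take a CCQ learner with query complexity $Q$, and stop it after $Q$ queries. To answer $(S,\ell)$, return a member of $S$ already known to have label $\ell$, if there is one. Otherwise request the unknown labels in $S$ one at a time, until $\ell$ appears or $S$ is exhausted. This is a valid oracle.

Each request finds $\ell$ with conditional probability at least $a$, and at most $Q$ requests do so. By Lemma 12 in Appendix A, with probability $1-\zeta$ the number $n$ of requests satisfies $Q\ge(1-\xi)an-L/\xi$. ∎

### 3.2 Upper Bound

Fix an active learner $\mathcal A$ that attains $q$. We may assume that it never repeats a request and always stops within $q$ requests. We draw its random bits in advance.

The simulation has two interleaved phases. Phase 1 runs $\mathcal A$ using about $\lambda q$ labels, requested in large batches. Phase 2 supplies those labels at a cost of about $\alpha$ queries each. We first arrange for repeated measurements of each pool example.

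**Lemma 3.** *Assume bounded noise and fix any finite $R$. Without queries, a learner can extract an i.i.d. sequence to serve as the data of $\mathcal A$, and assign to each example $x$ in it $R$ further examples, called its copies. After a modification of the labels that changes nothing with probability $1-\zeta$, the following holds. Conditionally on the data of $\mathcal A$ and on auxiliary unlabeled data, all copies have independent labels. The copies of $x$ have a common law $\nu_x$ with $\nu_x(h^*(x))\ge1-\alpha$. Under RCN, $\nu_x=\mathcal N_{h^*(x)}$.*

*Proof.* Split the data into infinitely many infinite subsequences. Give one to $\mathcal A$, and reserve two for its $i$th example $x_i$.

Take a long initial segment of the first reserved sequence. Let $V_i\subseteq\mathbb C$ contain one representative for each labeling of this segment, and let $g_i$ represent the labeling by $h^*$. Since $d$ and $k$ are finite, $\mathbb C$ has distribution-free uniform convergence (Ben-David et al., 1995). So the length can be chosen, without knowing the distribution, to make $\mathbb E\,\mathbb P(g_i(X)\ne h^*(X))\le\zeta2^{-i}/(2R)$.

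Partition $\mathcal X$ into finitely many cells according to the vector $(g(x))_{g\in V_i}$. The copies of $x_i$ are the first $R$ points of the second reserved sequence that lie in its cell. They exist almost surely.

Given $V_i$, both $x_i$ and each copy $x'$ have the original marginal law, and $g_i(x')=g_i(x_i)$. Hence $\mathbb P(h^*(x')\ne h^*(x_i))\le\zeta2^{-i}/R$. Whenever this happens, replace the label of $x'$ by an independent draw from $\mathcal N_{h^*(x_i)}$. Given all the $x_i$ and $V_i$, the resulting labels have the stated law. A union bound finishes the proof. ∎

From now on we analyze the modified labels, with $R$ large enough that copies never run out. We call $x$ the *parent* of its copies.

A *group* consists of $K$ copies of one example $x$. It is *typical* if the labels equal to $h^*(x)$ outnumber all the others together by at least $\gamma K/2$. The plurality label of a typical group is $h^*(x)$. By Hoeffding's inequality, a fresh group is atypical with probability at most
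$$e^{-\gamma^2K/8}\le\tau:=\zeta/(kMq).$$

> **Subroutine 1: Test$(x,p,j)$**
> 1. Read the labels of a fresh group of copies of $x$, one at a time. Keep a score that starts at $0$, rises by one when a label equals $p$, and falls by one otherwise.
> 2. *Pass* as soon as the score reaches $j$. *Fail* if the group runs out first.

**Lemma 4.** *Let $1\le j\le\gamma K/2$.*

1. *If $p=h^*(x)$ and the group is typical, the test passes.*
2. *If $p\ne h^*(x)$ and $\beta=\nu_x(p)$, it passes with probability at most $(\beta/(1-\beta))^j$.*
3. *For every $p$, the number $\Lambda$ of labels read satisfies $\mathbb E[\Lambda\,\mathbb I(\text{pass})]\le j/\gamma$.*

*Proof.* The first claim follows from the definition of a typical group.

Suppose labels equal $p$ with probability $b\ge1-\alpha$. By Wald's identity, $(2b-1)\mathbb E\Lambda$ is the expected final score, which is at most $j$. So $\mathbb E\Lambda\le j/\gamma$. This proves the third claim when $p=h^*(x)$.

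Now let $p\ne h^*(x)$, so that $\beta\le\alpha$. A passing path with $t$ down-steps has probability
$$\beta^{t+j}(1-\beta)^t=\Bigl(\frac\beta{1-\beta}\Bigr)^j(1-\beta)^{t+j}\beta^t .$$
This is $(\beta/(1-\beta))^j\le1$ times its probability when $b=1-\beta$. Summing over passing paths gives the second claim. Weighting them by length gives the third. ∎

Under RCN, let $\rho$ be the probability that Test$(x,p,1)$ passes when $p\ne h^*(x)$. It is determined by $a$ and $K$, so the learner knows it. By Lemma 4, $\rho\le a/(1-a)\le\rho_0$. The next subroutine turns any guess $p$ into a correctly distributed noisy label.

> **Subroutine 2: Answer$(x,p)$**
> 1. Draw a *draft* $z\sim\mathcal N_p$. If $z\ne p$, return $z$.
> 2. Run Test$(x,p,1)$. If it passes, return $p$.
> 3. Let $y$ be the plurality label of the group just read. Return $p$ with probability $(\rho_0-\rho)/(1-\rho)$, and return $y$ otherwise.

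**Lemma 5.** *For every $p$, the law of Answer$(x,p)$ is within total variation distance $\tau$ of $\mathcal N_{h^*(x)}$. The answer equals the draft unless the test fails.*

*Proof.* The last assertion is clear. With Lemma 4, it settles the case $p=h^*(x)$.

Let $p\ne h^*(x)$. Replacing $y$ by $h^*(x)$ in Step 3 changes the answer with probability at most $\tau$. After this replacement, a draft $z=p$ leads to the answer $p$ with probability exactly $\rho_0$, and to $h^*(x)$ otherwise. So $p$ is returned with probability $(1-\alpha)\rho_0=a$. Each label other than $p$ and $h^*(x)$ is returned only in Step 1, with probability $a$. The remaining mass $1-\alpha$ goes to $h^*(x)$. ∎

Drafts require no labels, so we can run $\mathcal A$ ahead on them.

> **Phase 1: Speculation**
>
> **Input:** $\mathcal A$, a block length $B\le q$, and an online learner $f$.
>
> Repeat until $\mathcal A$ halts on committed answers:
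> 1. Run $\mathcal A$ for $B$ more requests, or until it halts. Answer each request $x$ provisionally with a fresh draft $z\sim\mathcal N_{f(x)}$.
> 2. For all these requests with $z=f(x)$, run Test$(x,f(x),1)$ in parallel. Each batch contains the next copy of every unfinished test.
> 3. If no test fails, commit all the drafts.
> 4. Otherwise let $x$ be the first request whose test fails. Commit the drafts before it, and commit an answer to $x$ by Step 3 of Subroutine 2. Discard the rest of the block, rewind $\mathcal A$ to this point, and give $(x,y)$ to $f$. Abort if this step has been reached $M+1$ times.
>
> **Output:** the classifier returned by $\mathcal A$.

**Lemma 6.** *Phase 1 runs at most $3Mq$ tests and uses $r\le K(q/B+M+2)$ batches. It can be coupled with a true run of $\mathcal A$ so that, with probability $1-O(\zeta)$, the two return the same classifier and the number of labels read is*
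$$n\le(1+\xi)\lambda q+2MBK+KL/\xi .$$

*Proof.* At most $M+1$ blocks reach Step 4. Every other block, except possibly the last, commits $B$ requests. Each block uses at most $K$ batches, which bounds $r$. The number of tests is at most $q+(M+1)B\le3Mq$.

Each group is fresh when it is assigned, so all are typical with probability at least $1-3Mq\tau\ge1-3\zeta$. On this event every failed test exposes a true mistake of $f$, together with the correct label. Hence there is no abort.

Reveal the drafts and groups of each block in the order of the requests. A request is committed exactly when no earlier test in its block has failed. This is decided before its own draft and group are revealed, and discarded data are never reused. So the committed answers are distributed as successive calls to Subroutine 2. By Lemma 5, they can be coupled with true RCN labels, with total failure probability at most $q\tau\le\zeta$.

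Failed and discarded tests read at most $(M+1)BK\le2MBK$ labels. For the $t$th committed request, let $Z_t$ be the number of labels read if its test is run and passes, and $0$ otherwise. Then $Z_t\le K$. By Lemma 4, its conditional mean is at most $(1-\alpha)/\gamma=\lambda$. Lemma 12 gives $\sum_tZ_t\le(1+\xi)\lambda q+KL/\xi$ with probability $1-\zeta$. ∎

It remains to obtain the labels of a batch from CCQs. We extract the labels that disagree with a second online learner $g$. The oracle could keep returning examples on which $g$ is wrong, so we occasionally audit a random witness.

> **Phase 2: Reading a batch**
>
> **State kept between batches:** an online learner $g$ and a list of witnesses. Let $T=\lceil(K+k)/\xi\rceil$.
>
> A member of the batch is *open* until it is returned as a witness or has had $k-1$ labels excluded. While some member is open:
> 1. Let $S_\ell$ consist of the open members for which $\ell$ is not excluded and $\ell\ne g(\text{parent})$. Query any nonempty $S_\ell$ for label $\ell$.
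> 2. On "none", exclude $\ell$ for all of $S_\ell$. Otherwise add the witness to the list.
> 3. If the list has $T$ entries, *audit* a uniformly random one. That is, read a group reserved for its parent $x$ and compute the plurality label $y$. If $y\ne g(x)$, give $(x,y)$ to $g$. Then empty the list.

**Lemma 7.** *Phase 2 always recovers the exact labels of the batch. If Phase 1 reads $n$ labels in $r$ batches, then with probability $1-O(\zeta)$ the total number of CCQs is at most*
$$(1+\xi)^2\alpha n+kr+O(kMK^2/\xi).$$

*Proof.* An open member has at least two remaining labels, so it belongs to some $S_\ell$. Every query makes progress, and a member that is no longer open has a known label. This proves the first claim.

In particular, the course of Phase 1 depends neither on the oracle's choices nor on the reserved groups. Phase 1 involves at most $3Mq$ parents, and we reserve one group for each. So all these groups are typical with probability $1-O(\zeta)$. On that event $g$ is updated at most $M$ times.

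*Answers "none".* While the batch and $g$ stay fixed, an answer "none" leaves $S_\ell$ empty from then on. So Step 1 receives at most $k(r+M)$ such answers.

*Witnesses.* Call a witness *bad* if $g$ is wrong on its parent when it is returned. Any other witness has a label different from $h^*(\text{parent})$. Given the labels read earlier in Phase 1, each new label has this property with probability at most $\alpha$. By Lemma 12, with probability $1-\zeta$ at most $(1+\xi)\alpha n+L/\xi$ witnesses are not bad.

The classifier $g$ does not change while a list is being filled. If a fraction $\phi_s$ of the $s$th full list is bad, the audit picks a bad witness with conditional probability $\phi_s$. Each such pick updates $g$. Lemma 12 with parameter $1/2$ therefore gives $\sum_s\phi_s\le2M+4L$ with probability $1-\zeta$. Including the last partial list, there are at most $T(2M+4L+1)$ bad witnesses.

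*Audits.* A group can be read with $K+k$ queries: for each label, extract witnesses until the answer is "none". So audits add at most $\xi$ queries per witness.

The total is at most
$$k(r+M)+(1+\xi)\bigl[(1+\xi)\alpha n+L/\xi+T(2M+4L+1)\bigr].$$
The claim follows because $L\le K$. ∎

*Proof of the upper bound in Theorem 2.* Take $B=\min\{q,\lceil kK/(\xi\alpha)\rceil\}$. Then
$$kKq/B\le\xi\alpha q+kK\qquad\text{and}\qquad\alpha MBK\le2kMK^2/\xi.$$
By Lemmas 3, 6 and 7, with probability $1-\delta-O(\zeta)$ we obtain excess error at most $\epsilon$ using at most
$$\bigl((1+\xi)^3+\xi\bigr)\lambda\alpha q+O(kMK^2/\xi)$$
queries. Dividing $\xi$ and $\zeta$ by suitable constants gives the theorem. ∎

## 4 Bounded Noise

Under bounded noise the probability $\rho$ is unknown and varies between examples, so Step 3 of Subroutine 2 cannot be carried out as written. We can still produce RCN labels, by using a symmetry argument in place of knowledge of $\rho$. Let
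$$J=1+\left\lceil\frac{\ln(k-1)}{\ln((1-\alpha)/\alpha)}\right\rceil .$$
Thus $J=1$ when $k=2$, and $J\le2$ when $\alpha\le1/k$.

**Theorem 8.** *Let $q=\mathrm{QC}^u_{\mathrm{AL}}(\gamma\epsilon,\delta,\mathrm{RCN})$, and take $M$ and $K$ as in Theorem 2. Both $\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,\delta+\zeta,\mathrm{BN})$ and $\alpha\,\mathrm{QC}_{\mathrm{AL}}(\epsilon,\delta+\zeta,\mathrm{BN})$ are at most*
$$(1+\xi)\,J\lambda\alpha\,q+O(kMK^2/\xi^2).$$

Recall that $\mathrm{RCN}\subseteq\mathrm{BN}$. For $k=2$, Theorems 2 and 8 therefore relate four quantities: $\mathrm{QC}_{\mathrm{CCQ}}$ and $\alpha\,\mathrm{QC}_{\mathrm{AL}}$, each in both noise models. All four agree within the factor $\lambda$, up to the stated slack and additive terms.

*Proof.* Put $\sigma=\alpha/(1-\alpha)$, so that $\sigma^J\le\rho_0$. Each test now draws its own threshold, equal to $J+1$ with probability $\xi$ and to $J$ otherwise. Since $\ln(1/\sigma)\ge2\gamma$, we have
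$$J+1\le3+\frac{\ln k}{2\gamma}\le\frac{\gamma K}2,$$
and Lemma 4 applies. Using $1-\sigma\ge\gamma$, a wrong guess passes with probability at most
$$\sigma^J(1-\xi+\xi\sigma)\le(1-\xi\gamma)\rho_0 .$$

Let $s=\lceil4\ln(1/\tau)/(\rho_0\xi^2\gamma^2)\rceil$. Replace the coin toss in Step 3 of Subroutine 2 by the following procedure. Run $s-1$ further independent tests of $(x,p)$, reading all their groups in one batch. Let $H$ be the number of passes among all $s$ tests. Draw $U$ uniformly from $[H/s,1]$. Return $p$ if $U\le\rho_0$, and $y$ otherwise.

We claim that Lemma 5 still holds, with $2\tau$ in place of $\tau$. Only the case $p\ne h^*(x)$ changes. We use the rank argument behind Monte Carlo tests (Dwass, 1957). Imagine that the extra tests are always run, and that $U$ is drawn uniformly from $[0,H/s]$ when the first test passes. Given $H$, the first test passes with probability $H/s$, by exchangeability. Hence $U$ is exactly uniform on $[0,1]$.

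When $H\le\rho_0s$, a pass of the first test implies $U\le\rho_0$. In that case our procedure keeps the draft $p$ if $U\le\rho_0$ and returns $y$ otherwise. By Lemma 12 with parameter $\xi\gamma/2$, with probability $1-\tau$,
$$H\le(1+\xi\gamma/2)(1-\xi\gamma)\rho_0s+\frac{2\ln(1/\tau)}{\xi\gamma}\le\rho_0s .$$
The calculation in Lemma 5 now proves the claim.

In Lemma 6, the conditional mean $\lambda$ becomes $(J+\xi)\lambda$. The extra tests add at most $M+1$ batches and $(M+1)sK$ labels, and they involve no new parents. Since $\alpha/\rho_0\le k$, we have $\alpha(M+1)sK=O(kMK^2/\xi^2)$. Lemma 7 used only bounded noise. So the same choice of $B$ bounds both $\alpha n$ and the number of CCQs as stated, after rescaling $\xi$ and $\zeta$.

Finally, $\mathcal A$ is run on labels coupled to RCN with target $h^*$. Under RCN the excess error of $\hat h$ is
$$(1-\alpha-a)\,\mathbb P(\hat h\ne h^*)\ge\gamma\,\mathbb P(\hat h\ne h^*).$$
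So a successful run has $\mathbb P(\hat h\ne h^*)\le\epsilon$, which bounds its excess error under the true distribution. ∎

### 4.1 The Additive Term

One might hope to replace $M(u)$ by $d\,\mathrm{polylog}(1/\epsilon)$, which does not refer to the pool. This is impossible.

**Theorem 9.** *Let $\alpha\le1/4$, and let $b\ge\log_2(1/\alpha)$ be an integer. There are a binary class of VC dimension at most 2, a marginal, an accuracy $\epsilon=\Theta(\alpha/b)$ and a pool size $u=2^{O(b)}$ such that*
$$\mathrm{QC}^u_{\mathrm{AL}}(\epsilon,1/8,\mathrm{RCN})=O(b)\qquad\text{and}\qquad\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,1/4,\mathrm{RCN})>b .$$

Here $M(u)=O(b)$, so an additive term of order $M$ is necessary. At $\alpha=1/b$ we have $\alpha\,\mathrm{QC}_{\mathrm{AL}}=O(1)$, while $\Omega(\epsilon^{-1/2})$ class-conditional queries are required. The proof is in Appendix B.

### 4.2 More than Two Classes

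For $k>2$, the two rates in Theorem 2 differ by a factor of order $k$. Both of them occur.

**Theorem 10.** *Let $k\ge3$ and $\alpha\le1/4$. For every sufficiently large prime $N$ there are two problems, each with $\epsilon=\Theta(1/N)$ and $\log|\mathbb C|=O(k^2\log N)$, satisfying respectively:*

1. $\mathrm{QC}_{\mathrm{AL}}(\epsilon,1/8,\mathrm{BN})=O(N)$ *and* $\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,1/4,\mathrm{RCN})=\Omega(\alpha N)$;
2. $\mathrm{QC}_{\mathrm{AL}}(\epsilon,1/4,\mathrm{RCN})=\Omega(N)$ *and* $\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,1/8,\mathrm{BN})=O(\alpha N/k)$.

The second part shows that the factor $1/(k-1)$ in the lower bound of Balcan and Hanneke (2012) is needed even for bounded noise, where all the noise may fall on a single label. In that problem the learner can succeed by searching for any one of $k-1$ labels, and it picks one at random. The proof is in Appendix B.

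## 5 Other types of queries

A screen holds a limited number of thumbnails. Let $\mathrm{QC}^{[m]}_{\mathrm{CCQ}}$ be the query complexity when every queried set has at most $m$ members. The reduction of Section 3.1 shows only that the binary rate is at least $\max\{\alpha,1/m\}$. In fact the two costs add.

**Theorem 11.** *Let $k=2$, suppose $M=M(\infty)$ is finite, and put $\kappa=\alpha+1/m$. Under RCN,*
$$\mathrm{QC}^{[m]}_{\mathrm{CCQ}}(\epsilon,\delta+\zeta)\le(1+\xi)\,\lambda\kappa\,\mathrm{QC}_{\mathrm{AL}}(\epsilon,\delta)+E,$$
$$\mathrm{QC}^{[m]}_{\mathrm{CCQ}}(\epsilon,\delta)\ge(1-\xi)(1-\alpha)\gamma\,\kappa\,\mathrm{QC}_{\mathrm{AL}}(\epsilon,\delta+\zeta)-E .$$
*Here $E=\tilde O(M/(\xi\gamma^4))$, hiding factors polylogarithmic in $M$, $m$, $1/\zeta$ and the query complexities.*

*Proof of the upper bound.* In Phase 2, query any $m$ members of $S_\ell$, or all of it if it is smaller. Read audited groups one example at a time. An answer "none" on a full screen determines $m$ labels, so the bound of Lemma 7 grows by at most $n/m$. Now take $B=\min\{q,\lceil2K/(\xi\kappa)\rceil\}$ and finish as in Theorem 2. ∎

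*Proof of the lower bound.* Take a CCQ learner with query complexity $Q\ge1$, stopped after $Q$ queries. Supply copies by Lemma 3, and use groups of size $K=\lceil8\gamma^{-2}\ln(2mQ/\zeta)\rceil$. We generate the learner's labels with Subroutine 2, postponing tests when possible. Keep an online learner $f$, and answer a query $(S,\ell)$ as follows.

1. If a member of $S$ has already been assigned label $\ell$, return it.
2. Otherwise *touch* the untouched members $x$ of $S$ in turn.
   - With probability $\xi/K$, audit $x$ by a plurality vote on a fresh group, and update $f$ if it disagrees.
   - Start Answer$(x,p)$ with $p=f(x)$. If the draft equals $p$ and $p\ne\ell$, postpone the rest of the call. Otherwise finish it.
   - As soon as an example receives label $\ell$, return it.
3. If no example has been returned, finish all postponed calls in $S$ and answer accordingly.

*Validity.* At most $2mQ$ groups are used. So, except with probability $\zeta$, this process agrees with an ideal one in which correct guesses always pass and every plurality vote returns $h^*(x)$.

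In the ideal process we may draw the result of a postponed call at the time of the touch. By the calculation in Lemma 5, the label then has law $\mathcal N_{h^*(x)}$ given the entire past. Equivalently, we may draw all the labels first, and draw each draft from its conditional law given $p$, $h^*(x)$ and the label. This describes a valid randomized oracle. Hence the learner succeeds with probability $1-\delta-O(\zeta)$.

*Cost.* The following bounds hold together with probability $1-O(\zeta)$, by Lemma 12. Let $n$ be the number of touches and $t$ the number of tests, so that $t\le n\le mQ$. Let $Q_2$ and $Q_3$ count the queries that end in Steps 2 and 3.

Let $w$ count the touches that begin with $f(x)\ne h^*(x)$. Each of them triggers an audit with probability $\xi/K$, and there are at most $M$ updates. So $w\le K(2M+4L)/\xi$. At most $w$ tests fail.

Each touch ends its query with conditional probability at least $\alpha$. Indeed, if $p\ne\ell$, the draft is $\ell$ with probability $\alpha$. If $p=\ell$, the test passes with probability at least $\rho$, so the answer is $p$ with probability at least $(1-\alpha)\rho_0=\alpha$. Therefore
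$$Q_2\ge(1-\xi)\alpha n-L/\xi .$$
Together with $n\le mQ$, this gives $\kappa n\le3Q+2L/\xi$.

A test that passes in Step 2 ends its query, so $t\le Q_2+w+mQ_3$. Since $\alpha(1-1/m)+1/m\ge(1-\alpha)\kappa$,
$$Q\ge\Bigl(1-\frac1m\Bigr)Q_2+\frac{t-w}m\ge(1-\xi)(1-\alpha)\kappa t-w-\frac L\xi .$$

Passing tests use at most $(1+\xi)t/\gamma+KL/\xi$ label requests. Failed tests use at most $wK$, and audits use at most $2\xi n+KL$. Multiplying the total by $\kappa$ gives at most
$$\frac{(1+O(\xi))\,Q}{(1-\alpha)\gamma}+E.$$
Rescaling $\xi$ and $\zeta$ completes the proof. ∎

## 6 Conclusions

For two classes, the value of a class-conditional query is set by the noise level and the screen size. The hypothesis class and the marginal enter only through the cost of active learning and an unavoidable mistake-bound term. With more classes, the value also depends on the problem.

Our results concern query counts. The simulations assume that $\alpha$ is known, use additional unlabeled data, and need not be computationally efficient. We have not determined whether the binary rate can exceed $\alpha$ at order $\alpha^2$, nor whether the factor $J$ in Theorem 8 is necessary.

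## References

- M.-F. Balcan and S. Hanneke. Robust interactive learning. *COLT*, 2012. arXiv:1111.1422.
- Shai Ben-David, N. Cesa-Bianchi, D. Haussler, and P. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *JCSS*, 1995.
- Shalev Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.
- A. Beygelzimer, D. Hsu, J. Langford, and C. Zhang. Search improves label for active learning. *NeurIPS*, 2016.
- C. Chen, S. Borgeaud, G. Irving, J.-B. Lespiau, L. Sifre, and J. Jumper. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *COLT*, 2011.
- S. Dasgupta. Analysis of a greedy active learning strategy. *NeurIPS*, 2004.
- M. Dwass. Modified randomization tests for nonparametric hypotheses. *Ann. Math. Statist.*, 1957.
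- U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- R. Ghuge, A. Gupta, and V. Nagarajan. The power of adaptivity for stochastic submodular cover. arXiv:2106.16115, 2021.
- S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.
- V. Kontonis, M. Ma, and C. Tzamos. Active learning with simple questions. *COLT*, 2024.
- Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- B. K. Natarajan. On learning sets and functions. *Machine Learning*, 1989.
- E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.
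- A. Shamir. How to share a secret. *CACM*, 1979.
- A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 1945.

## Appendix A. Useful Facts

We use the following standard form of the Chernoff bound.

**Lemma 12.** *Let $Z_1,Z_2,\dots\in[0,b]$ be adapted to a filtration, with conditional means $\mu_t$. For $\xi\in(0,1]$ and $\zeta\in(0,1)$, each of the following holds with probability at least $1-\zeta$, simultaneously for all $n$:*
$$\sum_{t\le n}Z_t\le(1+\xi)\sum_{t\le n}\mu_t+\frac{b\ln(1/\zeta)}\xi,\qquad\sum_{t\le n}Z_t\ge(1-\xi)\sum_{t\le n}\mu_t-\frac{b\ln(1/\zeta)}\xi .$$

*Proof.* Rescale so that $b=1$. For $|s|\le1$ and $z\in[0,1]$, convexity gives $e^{sz}\le1+(e^s-1)z\le1+(s+s^2)z$. So
$$\exp\Bigl(s\sum_{t\le n}Z_t-(s+s^2)\sum_{t\le n}\mu_t\Bigr)$$
is a nonnegative supermartingale starting at $1$. The probability that it ever exceeds $1/\zeta$ is at most $\zeta$. Take $s=\pm\xi$. ∎

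## Appendix B. Limits of the Exchange Rate

The domains below are finite and every point has positive mass. Repeated occurrences of a point therefore serve as its copies.

We also use an equivalent description of RCN. Each example is independently *forced* with probability $ka$, and then receives a uniformly random label. Unforced examples receive the label $h^*(x)$. The forced examples and their labels are independent of $h^*$.

### Proof of Theorem 9

Let $N=\lceil40b/\alpha\rceil$ and $W=N2^b$. The domain is the disjoint union of a line $\{1,\dots,W\}$ and $\mathbb Z_N$. Each part has mass $1/2$, spread uniformly.

For $t\in\{1,\dots,W\}$, let $h_t$ give label 2 to the line points $v\ge t$ and to the residue $t\bmod N$. All other points get label 1. No two points in the same part are shattered, so the VC dimension is at most 2.

Take $\epsilon=1/(8N)$. Misclassifying one residue costs excess error $\gamma/(2N)>\epsilon$. So a successful learner identifies $t\bmod N$.

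*Label requests.* Noisy binary search finds a threshold among $W$ positions with probability $15/16$, using $O(\log W)$ comparisons that err independently with probability at most $1/4$ (Feige et al., 1994). Here $\log W=O(b)$. By Chernoff and union bounds, a pool of size $O(Wb)$ contains enough occurrences of every line point with probability $15/16$.

*Class-conditional queries.* Suppose $b$ queries suffice with probability $3/4$, and let $t$ be uniform. The oracle answers $(S,\ell)$ as follows.

- If a line example in $S$ is forced to $\ell$, it returns that example.
- Otherwise it checks the largest unforced line example if $\ell=2$, or the smallest if $\ell=1$. This one *comparison* with $t$ either gives a witness or shows that the line has none.
- If the line has no witness, it scans the examples in $\mathbb Z_N$ as in Section 3.1. Each new example needs at most one *probe*, of the form "is $t\equiv z \pmod N$?"

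Each newly scanned example ends its query with probability at least $\alpha$, so the expected number of probes is at most $b/\alpha$. Count the learner's final guess as one more probe. By Markov's inequality, we obtain a procedure with at most $b$ comparisons and $P=9b/\alpha$ probes that receives a "yes" to some probe with probability at least $5/8$.

Fix all randomness other than $t$, and follow this procedure with every probe answered "no". The comparisons divide the values of $t$ into at most $2^b$ intervals. Each interval has a fixed set of at most $P$ probed residues. The real run receives a "yes" only if the residue of $t$ lies in the set for its interval. An interval $I$ contains at most $|I|/N+1$ values with a given residue, so this has probability at most
$$\frac{P(W/N+2^b)}W=\frac{2P}N\le\frac{18}{40}<\frac58 .$$
This is a contradiction. ∎

### Proof of Theorem 10

Use groups of size $K=\Theta(\log N)$, large enough that all the groups used below are typical with probability $1-o(1)$.

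**Part 1.** Let the marginal be uniform on $\{1,\dots,N\}$. For $y\ne1$, let $h_{i,y}$ give label $y$ to the point $i$ and label 1 to the rest. With $\epsilon=1/(4N)$, the target must be identified exactly.

*Label requests.* Run Test$(x,1,3)$ at every point. By Lemmas 4 and 12, this uses $O(N)$ labels with probability $1-o(1)$. Except with probability $1/27+o(1)$, only the test at $i$ fails, and its group reveals $y$.

*Class-conditional queries.* Let the oracle scan $S$, checking each example for the label $\ell$. It remembers past checks and the labels of past witnesses, and does not check these again.

Consider a run of $Q$ queries under RCN around the constant function 1. A check for $\ell\ne1$ succeeds with conditional probability at least $a$. A check for label 1 succeeds with conditional probability at least $3/4$. So the expected numbers of these checks are at most $Q/a$ and $4Q/3$.

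Couple this with the run under $h_{i,y}$ by using the same forced labels. The runs agree until an occurrence of $i$ is checked for $y$ or for 1. For uniform $(i,y)$, the learner therefore succeeds with probability at most
$$\frac{Q/a}{N(k-1)}+\frac{4Q}{3N}+\frac1N\le\frac{2Q}{\alpha N}+\frac1N .$$
Hence $Q=\Omega(\alpha N)$.

**Part 2.** Let $w=36k$ and $\epsilon=1/(8N)$. The domain consists of the field $\mathbb F_N$, with total mass $1-\epsilon/2$, and a table, with total mass $\epsilon/2$. Both masses are spread uniformly. The table has $N$ rows, each with one *marker* point and $O(\log N)$ *payload* points.

A hypothesis gives label 2 to one secret $z\in\mathbb F_N$, and label 1 to the rest of $\mathbb F_N$. The table stores shares of $z$, following Shamir (1979). For each $y\in\{2,\dots,k\}$, the hypothesis specifies a polynomial $\pi_y$ of degree less than $w$ with $\pi_y(0)=z$. It assigns a separate row to each pair $(y,j)$ with $1\le j\le2w$. That row's marker has label $y$, and its payload spells $(j,\pi_y(j))$ in the labels 1 and 2. All other rows have label 1 throughout.

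Thus $\log|\mathbb C|=O(k^2\log N)$. Achieving excess error $\epsilon$ is equivalent to finding $z$.

*Label requests.* Choose the secret, the polynomials and the rows uniformly. Strengthen each request so that it is noiseless and reveals an entire row. With $P\le N/32$ requests, the probability of seeing $w$ shares of some label is at most
$$k\binom{2w}{w}(P/N)^w\le k\,8^{-w}.$$
Until that happens, the shares seen are independent uniform field elements, independent of $z$. So the learner succeeds with probability at most $k8^{-w}+(P+1)/N<3/4$.

*Class-conditional queries.* Choose $y\in\{2,\dots,k\}$ uniformly. Treat labels as binary, "$y$" or "not $y$". Test the guess "not $y$" at every marker in parallel, with $j=1$. Each of the $K$ batches costs one query, plus one for each label $y$ in it.

At a marker $x$ with $h^*(x)\ne y$, the test has expected length at most 2, by the proof of Lemma 4. So it sees at most $2\,\mathbb P(Y=y\mid x)$ labels $y$ in expectation. These probabilities sum to at most $\alpha$ over $y\ne h^*(x)$. Averaging over $y$, such markers contribute at most $2\alpha N/(k-1)$ witnesses in expectation. They contribute at most 32 times that with probability $31/32$. The markers with $h^*(x)=y$ contribute at most $2wK$ more.

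On typical groups, tests fail only at the $2w$ markers with $h^*(x)=y$. Each of those tests fails independently with probability at least $2/3$. By Hoeffding's inequality, at least $w$ of them fail, except with probability $e^{-w/9}\le e^{-12}$.

Read the payloads of $w$ such rows by plurality votes, using $O(w(K+k)\log N)$ queries, and interpolate to find $z$. For large $N$, the total is $O(\alpha N/k)$ queries and the failure probability is below $1/8$. ∎
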